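# Reinforcement Learning with Cyclic Boltzmann Softmax Updates: How Many Temperatures Does Convergence Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with a Boltzmann softmax backup may fail to converge at a fixed temperature. The dynamic Boltzmann softmax (DBS) operator of Pan et al. avoids this by sending a state-independent parameter $\beta_t$ to infinity. We ask whether a finite list of temperatures, used in rotation, is enough, and how short the list can be. For value iteration no list is enough. For synchronous Q-learning with $n$ actions and horizon $H=1/(1-\gamma)$, a finite list guarantees convergence, with a limit as close to $Q^*$ as desired. The shortest convergent cycle has length $\Theta(H\log n)$, and the least number of distinct temperatures is
$$\Theta\big(\log n\cdot\log H\cdot\log\min\{H,\log 4n\}\big).$$
One schedule attains both bounds. Below either bound, there is an MDP on which the iterates almost surely have no limit. We also characterize the schedules that converge on every finite MDP.

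## 1 Introduction

Value-based reinforcement learning summarizes the action values of the next state by one number. Q-learning uses the maximum, which turns noise into overestimation. The Boltzmann softmax operator reduces this effect (Song et al., 2019). However, it is not a non-expansion (Littman and Szepesvári, 1996), and its Bellman equation can have several solutions (Asadi and Littman, 2017).

Pan et al. (2019) proposed the DBS operator, whose parameter $\beta_t$ varies with time and is shared by all states. They proved that value iteration and Q-learning both converge if $\beta_t\to\infty$. This makes two changes at once: the parameter moves, and it diverges. Their proof uses only the divergence, which turns the operator back into the hard maximum.

We ask what the movement achieves by itself. Can finitely many temperatures, each of which fails when used alone, guarantee convergence when used in turn? If so, how many are needed?

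The answer separates planning from learning. Value iteration sees one temperature at a time, whereas the small steps of Q-learning average the operator over the schedule. Our contributions are as follows.

- We give a convergence criterion for arbitrary schedules, with a converse. It yields a necessary and sufficient condition for convergence on all finite MDPs.
- We show that the power schedules $ct^p$ with $p\ge1$ remain convergent when restarted every $\lceil12H\log n\rceil$ steps. No convergent cycle is shorter by more than a constant factor.
- As our main result, we determine the least number of distinct temperatures up to an absolute constant, for all $n\ge2$ and $\gamma\ge3/4$.

## 2 Preliminaries

We consider finite Markov decision processes (MDPs) with $n\ge2$ actions per state, transition kernel $P$, bounded random rewards with means $r(s,a)$, and discount $\gamma\in(0,1)$. The optimal action-value function is $Q^*$. Throughout,
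$$H=\frac1{1-\gamma},\qquad L=\log(4n),\qquad m=\min\{H,L\}.$$

For $x\in\mathbb R^n$, the Boltzmann weights and the Boltzmann softmax operator are
$$q_a(\beta)=\frac{e^{\beta x_a}}{\sum_j e^{\beta x_j}},\qquad \mathrm{boltz}_\beta(x)=\sum_aq_a(\beta)x_a,$$
and $\mathrm{boltz}_\infty=\max$. For brevity we call the inverse temperature $\beta$ a *temperature*. Pan et al. (2019) show that
$$0\le\max_ax_a-\mathrm{boltz}_\beta(x)\le\frac{\log n}{\beta}.\tag{1}$$
Differentiation gives
$$D_a(\beta):=\frac{\partial\,\mathrm{boltz}_\beta(x)}{\partial x_a}=q_a\big[1+\beta(x_a-\mathrm{boltz}_\beta(x))\big]=\frac{\partial}{\partial\beta}\big[\beta q_a(\beta)\big].\tag{2}$$
These derivatives sum to one, but some can be negative. Let $\mathcal X$ be the set of vectors with a unique largest entry. Then $D_a$ is jointly continuous in $(\beta,x)\in[0,\infty]\times\mathcal X$.

A *schedule* is a deterministic sequence $\beta_t\in(0,\infty)$.

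## 3 DBS Updates with General Schedules

In this section we drop the assumption $\beta_t\to\infty$, first for value iteration and then for Q-learning.

### 3.1 Value Iteration with DBS Updates

DBS value iteration is
$$V_{t+1}(s)=\mathrm{boltz}_{\beta_t}\Big(r(s,\cdot)+\gamma\sum_{s'}P(s'|s,\cdot)V_t(s')\Big).$$

**Theorem 1 (Convergent schedules for value iteration).** *DBS value iteration converges on every finite MDP from every $V_0$ if and only if $\beta_t\to\infty$ or $\beta_t\to0$. For any other schedule it fails on an MDP with two states, two actions and $\gamma=0.95$.*

The proof is in Appendix B. The case $\beta_t\to0$ only evaluates the uniform policy, so in planning the condition of Pan et al. has no useful relaxation.

### 3.2 Q-learning with DBS Updates

At each step, synchronous DBS Q-learning draws an independent sample $(r_t,s'_t)$ for every pair $(s,a)$ and sets
$$Q_{t+1}(s,a)=(1-\alpha_t)Q_t(s,a)+\alpha_t\big[r_t+\gamma\,\mathrm{boltz}_{\beta_t}(Q_t(s'_t,\cdot))\big].\tag{3}$$
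We fix deterministic step sizes $\alpha_t\in(0,1]$ with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\alpha_{t+1}/\alpha_t\to1$.

A schedule is **$(n,\gamma)$-convergent** if $Q_t$ converges almost surely on every MDP with $n$ actions and discount $\gamma$, from every $Q_0$. The limit is allowed to be random and to depend on $Q_0$.

#### 3.2.1 Theoretical Analysis

Define the running histogram of the schedule by
$$\nu_0=\delta_{\beta_0},\qquad\nu_{t+1}=(1-\alpha_t)\nu_t+\alpha_t\delta_{\beta_t}.$$
We write $\nu_t\Rightarrow\nu$ for weak convergence on the compact space $[0,\infty]$. For a probability measure $\nu$ on this space, put
$$B_\nu(x)=\int\mathrm{boltz}_\beta(x)\,d\nu(\beta),\qquad(\mathcal T_\nu Q)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)B_\nu(Q(s',\cdot)).$$
With $y^-=\max\{-y,0\}$, the *defect* of $\nu$ is
$$\Delta_n(\nu)=\sup_{x\in\mathcal X}\sum_a\big(\partial_aB_\nu(x)\big)^-.$$
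The partial derivatives sum to one, so the Lipschitz constant of $B_\nu$ in the maximum norm is $1+2\Delta_n(\nu)$.

**Theorem 2 (Convergence of Q-learning with a general schedule).**

1. *If $\nu_t\Rightarrow\nu$ and $\Delta_n(\nu)<\frac{1-\gamma}{2\gamma}$, the schedule is $(n,\gamma)$-convergent. The limit is the unique fixed point $Q_\nu$ of $\mathcal T_\nu$.*
2. *Let $\gamma>1/2$. Suppose that $\nu_t$ has no limit, or that $\nu_t\Rightarrow\nu$ with $\Delta_n(\nu)>\frac{1-\gamma}{2\gamma-1}$. Then there is an MDP with $n$ actions and discount $\gamma$ on which, for every $Q_0$, almost surely $Q_t$ has no limit.*

*Proof Sketch.* Over a short window, (3) acts as a damped application of $\mathcal T_\nu$, which is a contraction in part 1. In part 2, a one-state MDP detects a histogram without a limit. Given a large defect, we use the negative derivatives to amplify perturbations around a ring of states. The ring has exactly one fixed point, and that point is unstable. See Appendix C. ∎

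**Corollary 1 (Schedules that converge on all MDPs).** *A schedule is $(n,\gamma)$-convergent for all $n$ and $\gamma$ if and only if $\nu_t\Rightarrow\nu$ for some $\nu$ whose distribution function $b\mapsto\nu[0,b]$ is concave on $[0,\infty)$.*

#### 3.2.2 Relation to Existing Results

The condition of Pan et al. gives $\nu=\delta_\infty$. The uniform distribution on $[0,\omega]$ is another example. By the classical thermodynamic integration identity, its operator $B_\nu$ is the mellowmax operator $\omega^{-1}\log(n^{-1}\sum_ae^{\omega x_a})$ of Asadi and Littman (2017).

In actuarial science, Boltzmann softmax and mellowmax are the Esscher and exponential premiums. Goovaerts et al. (2004) study their mixtures, and Mu et al. (2021) show that every monotone additive statistic is a mixture of exponential premiums. The fact about operators behind Corollary 1 is essentially contained in that work, although we prove it directly. The corollary adds its equivalence with convergence of the algorithm.

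A finitely supported measure on $(0,\infty)$ never has a concave distribution function. The number of temperatures needed therefore depends on $n$ and $\gamma$, and those results do not determine it.

## 4 The Cyclic DBS Algorithm

We now construct convergent periodic schedules and show that they are optimal.

> **Algorithm 1: Cyclic DBS Q-learning**
>
> **Input:** a distribution $\nu$ on $(0,\infty)$ with bounded support, a period $N$, a coefficient $c>0$.
>
> 1. For $k=1,\dots,N$, let $b_k=\min\{b:\nu[0,b]\ge k/N\}$.
> 2. For $t=0,1,\dots$, apply (3) with $\beta_t=c\,b_{1+(t\bmod N)}$.

### 4.1 Length of the Cycle

**Theorem 3 (Shortest convergent cycle).** *Let $n\ge2$ and $\gamma\ge3/4$.*

1. *For $p\ge1$, $c>0$ and $N\ge12H\log n$, the restarted power schedule $\beta_t=c\,(1+(t\bmod N))^p$ is $(n,\gamma)$-convergent.*
2. *Every $(n,\gamma)$-convergent schedule of period $N$ has $N\ge HL/60$.*
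3. *For $0<p<1$ there is $\gamma_0(n,p)<1$ such that, for $\gamma>\gamma_0$, no choice of $c$ and $N$ makes the restarted power schedule $(n,\gamma)$-convergent.*

The proof is in Appendix D. Thus the linear and quadratic schedules of Pan et al. tolerate restarts, and $p=1$ is the exact threshold.

### 4.2 Number of Temperatures

The restarted power schedule uses order $H\log n$ different temperatures. The dependence on $H$ can be made exponentially smaller. Let $K(n,\gamma)$ be the least number of distinct values in an $(n,\gamma)$-convergent schedule, periodic or not.

**Theorem 4 (Least number of temperatures).** *For all $n\ge2$ and $\gamma\ge3/4$,*
$$K(n,\gamma)=\Theta\big(L\cdot\log H\cdot\log\min\{H,L\}\big),$$
*with absolute constants. Algorithm 1 attains the upper bound with period $N=\lceil24H\log n\rceil$ and any $c>0$.*

*Proof Sketch.* For the upper bound, place the temperatures on a geometric grid $e^{kh}$ with weights proportional to $\operatorname{sech}(kh/2)$. Then $\partial_aB_\nu$ is a trapezoidal sum for a nonnegative integral. The Boltzmann weights are analytic in $\log\beta$ on a strip of width about $1/L$, so the quadrature error is exponentially small in $1/(hL)$.

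For the lower bound, one family of test vectors shows that the mass of $\nu$ must build up gradually. This already requires order $L\log H$ atoms. A second family shows that a smoothed version of $\nu$ cannot rise quickly. That function is rational after a change of variable, and its degree limits how flat it can be. This supplies the last factor. See Appendices E and F. ∎

For two actions the answer is $\Theta(\log H)$. For a fixed horizon it is $\Theta(\log n)$. For large $n$ and $H\ge\log n$ it is $\Theta(\log n\,\log\log n\,\log H)$.

### 4.3 Effect of the Coefficient $c$

Multiplying all temperatures by $c$ does not change the defect, so $c$ has no effect on the convergence guarantee. It controls the accuracy. By (1) and the contraction property of the ordinary Bellman operator, the limit of Algorithm 1 satisfies
$$\|Q_\infty-Q^*\|_\infty\le\frac{\gamma H\log n}{cN}\sum_{k=1}^N\frac1{b_k}.$$
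Any positive error tolerance can therefore be met with the same period and the same number of temperatures.

Running $c\beta_t$ on rewards $r/c$ only rescales the iterates of $\beta_t$ on rewards $r$. Hence, if a schedule violates either lower bound, then for every large $c$ the schedule $c\beta_t$ fails on an MDP with rewards in $[-1,1]$.

## 5 Related Work

Earlier convergence guarantees for softmax updates use a sufficiently smooth policy (Perkins and Precup, 2002), a state-dependent temperature (Singh et al., 2000; Asadi and Littman, 2017), or a backup that tends to the maximum (Pan et al., 2019; Barber, 2023). Song et al. (2019) bound the error at a fixed temperature, and Lu et al. (2026) use large temperatures $\beta$ for inference on the optimal value. To our knowledge, neither the period nor the number of temperatures needed for convergence has been studied.

Cesa-Bianchi et al. (2017) consider non-monotone schedules for exploration in bandits. Štefankovič et al. (2009) count the temperatures needed for a different task, estimating partition functions.

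Several of our tools are classical. The window argument follows the averaging method of Kushner and Clark (1978). Avoidance of unstable points by stochastic approximation goes back to Pemantle (1990). We prove the version we need, in the null-set style of Lee et al. (2016), because the schedule is a deterministic perturbation. Appendix E uses the standard analysis of the trapezoidal rule (Trefethen and Weideman, 2014). The logarithmic integral in Appendix F comes from Newman (1964).

## 6 Conclusion

A time-varying, state-independent temperature can stabilize Boltzmann Q-learning without diverging. We determined the shortest cycle and the fewest temperatures that achieve this, up to absolute constants. The results are theoretical and concern synchronous tabular updates. The leading constants remain open. So does learning along a single trajectory, where a deterministic cycle can be correlated with the visits to a state.

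## A Properties of the Boltzmann Softmax Operator

Write $\mu=\mathrm{boltz}_\beta(x)$ and $\sigma^2=\sum_aq_a(x_a-\mu)^2$. From (2),
$$\partial_\beta D_a=2q_a(x_a-\mu)+\beta q_a\big[(x_a-\mu)^2-\sigma^2\big].\tag{4}$$

**Proposition 1.** *For every $x$, we have $\sum_a|D_a|\le1+2\log n$ and $\int_0^\infty\beta\sigma^2\,d\beta\le\log n$. Moreover,*
$$|\Delta_n(\nu)-\Delta_n(\nu')|\le6\log n\cdot\sup_b\big|\nu[0,b]-\nu'[0,b]\big|.\tag{5}$$

*Proof.* Shift $x$ so that $\max_ax_a=0$. Then $\sum_aq_a|x_a-\mu|=2\sum_aq_a(x_a-\mu)^+\le2|\mu|$, and (1) gives the first bound.

Let $Z(\beta)=\sum_ae^{\beta x_a}\in[1,n]$. Since $(\log Z)'=\mu\le0$, we have $\int_0^\infty|\mu|\,d\beta\le\log n$. The entropy $\log Z-\beta\mu$ lies in $[0,\log n]$ and has derivative $-\beta\sigma^2$, which gives the second bound.

By (4), $\sum_a\int|\partial_\beta D_a|\,d\beta\le\int(4|\mu|+2\beta\sigma^2)\,d\beta\le6\log n$. Integrating $\int D_a\,d(\nu-\nu')$ by parts proves (5). ∎

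**Test vectors.** Let $x\in\mathcal X$, let $I$ be a set of non-maximizing actions, and put $f(v)=\sum_{a\in I}q_a(v)$. Applying (2) to $x/s$ gives
$$\int\big[f(\beta/s)+(\beta/s)f'(\beta/s)\big]\,d\nu(\beta)\ge-\Delta_n(\nu)\qquad\text{for all }s>0.\tag{6}$$
The integrand is zero at $\beta=\infty$. We use two choices.

*The step test.* Take $x=(L,0,\dots,0)$, and let $I$ index the zeros. Then
$$f(v)=\frac1{1+\chi e^{L(v-1)}},\qquad\chi=\frac{4n}{n-1}\in[4,8],\qquad f'=-Lf(1-f).\tag{7}$$

*The bump test.* Write $n=1+n_0+n_1$ with $n_0\ge1$ and $n_1\ge2$, and put $\ell=\frac12\log n_1$. Let $x$ have one entry $\ell$, $n_0$ entries $0$, and $n_1$ entries $-\ell$. Again $I$ indexes the zeros. Then
$$f(v)=\varepsilon\,\kappa(\ell(v-1)),\qquad\kappa(t)=\frac1{\varepsilon+\cosh t},\qquad\varepsilon=\frac{n_0}{2\sqrt{n_1}}.\tag{8}$$

## B Convergence of DBS Value Iteration

*Proof of Theorem 1.* The iterates are bounded. If $\beta_t\to\infty$ or $\beta_t\to0$, the operator tends to the maximum or the mean, uniformly on bounded sets. The corresponding fixed point $\bar V$ satisfies $\|V_{t+1}-\bar V\|_\infty\le\gamma\|V_t-\bar V\|_\infty+o(1)$, so $V_t\to\bar V$.

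For the converse, take two states and $\gamma=0.95$. One action switches state and pays $g>0$. The other stays and pays $0$.

From $V_0=0$, both states satisfy $V_{t+1}=\gamma V_t+\mathrm{boltz}_{\beta_t}(g,0)$. The last term is continuous and strictly increasing in $\beta_t\in[0,\infty]$. Convergence of $V_t$ therefore forces $\beta_t\to\beta$ for some $\beta\in[0,\infty]$.

Suppose $0<\beta<\infty$, and take $g=4/\beta$. With $\phi_\beta(z)=\frac z2\tanh\frac{\beta z}2$, the difference $d_t=V_t(1)-V_t(2)$ satisfies
$$d_{t+1}=\phi_{\beta_t}(g-\gamma d_t)-\phi_{\beta_t}(g+\gamma d_t).$$
Since $\phi_{\beta_t}(z)$ increases strictly with $|z|$, any $d_0\ne0$ gives nonzero terms of alternating sign. Their only possible limit is $0$. But $d_t\to0$ would imply $|d_{t+1}/d_t|\to\gamma(\tanh2+2\operatorname{sech}^22)>1$, a contradiction. ∎

## C Convergence of DBS Q-Learning

### Proof of Theorem 2

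**Averaging.** Assume $\nu_t\Rightarrow\nu$, and write (3) as $Q_{t+1}=Q_t+\alpha_t(\hat{\mathcal T}_tQ_t-Q_t)$. The iterates are bounded. The random maps $\hat{\mathcal T}_t$ are uniformly Lipschitz by Proposition 1.

Fix a small $\eta>0$, and let $t^+$ be the first index with $\sum_{t\le k<t^+}\alpha_k\ge\eta$. For continuous $g$ on $[0,\infty]$, the definition of $\nu_t$ gives
$$\sum_{t\le k<t^+}\alpha_kg(\beta_k)=\nu_{t^+}(g)-\nu_t(g)+\sum_{t\le k<t^+}\alpha_k\nu_k(g)\longrightarrow\eta\,\nu(g).\tag{9}$$
Almost surely, the $L^2$-bounded martingale $\sum_k\alpha_k(\hat{\mathcal T}_kQ-\mathbb E\hat{\mathcal T}_kQ)$ converges for every rational $Q$. With (9) and the Lipschitz bound, this shows that $\sum_{t\le k<t^+}\alpha_k\hat{\mathcal T}_kQ\to\eta\mathcal T_\nu Q$ uniformly on bounded sets. The iterates move by $O(\eta)$ within a window, so
$$Q_{t^+}=Q_t+\eta(\mathcal T_\nu Q_t-Q_t)+O(\eta^2)+o(1)\qquad(t\to\infty).\tag{10}$$
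The constant in $O(\eta^2)$ does not depend on $\eta$. Letting $\eta\to0$ shows that any limit of $Q_t$ is a fixed point of $\mathcal T_\nu$.

**Part 1.** Here $\mathcal T_\nu$ is a contraction with modulus $\gamma'=\gamma(1+2\Delta_n(\nu))<1$. By (10),
$$\|Q_{t^+}-Q_\nu\|_\infty\le(1-\eta(1-\gamma'))\|Q_t-Q_\nu\|_\infty+O(\eta^2)+o(1).$$
Hence $\limsup_t\|Q_t-Q_\nu\|_\infty=O(\eta)$, and $\eta$ is arbitrary.

**Part 2, when the histogram has no limit.** We first show that $B_\nu$ determines $\nu$. For $d>0$,
$$B_\nu(0,\dots,0,-d)=-d\int g(\beta d)\,d\nu(\beta),\qquad g(v)=\frac1{1+(n-1)e^v}.$$
Differentiate the integral in $\log d$. Up to a reflection, the result is the convolution of $e^ug'(e^u)$ with the image of $\nu|_{(0,\infty)}$ under the logarithm. This kernel is negative and decays exponentially. Its Fourier transform is thus analytic and not identically zero, so it has only isolated zeros. It follows that $\nu|_{(0,\infty)}$ is determined. The integral then determines $\nu\{0\}$, and the total mass determines $\nu\{\infty\}$.

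By compactness, there is therefore an $x$ for which $B_{\nu_t}(x)$ has no limit. Take the one-state MDP with deterministic rewards $x$. There $Q_t(a)-Q_t(a')\to x_a-x_{a'}$, so any limit of $Q_t$ has the form $x+v\mathbf1$. If this limit existed, then
$$Y_t=Q_t(a)-x_a-\gamma v-\gamma B_{\nu_t}(x)$$
would satisfy $Y_{t+1}=(1-\alpha_t)Y_t+o(\alpha_t)$. So $Y_t\to0$ and $B_{\nu_t}(x)$ would converge, a contradiction.

**Part 2, when the defect is large.** Put $\Delta=\Delta_n(\nu)$. The hypothesis says that $\gamma(1+\frac\Delta{1+\Delta})>1$. We can thus choose $x$ with distinct entries, a set $I$ of actions, and $0<\theta<\frac1{2(1+\Delta)}$ such that
$$G:=\gamma(1-2\theta\psi'(0))>1,\qquad\text{where }\psi(z)=B_\nu(x+z\mathbf1_I).$$
All difference quotients of $\psi$ are at most $1+\Delta$. Choose an integer $M$ with $G\cos(\pi/M)>1$.

The states are $j\in\mathbb Z/2M\mathbb Z$. Action $a$ pays $x_a$ plus independent noise, uniform on $[-1,1]$. Actions outside $I$ move to $j+1$. Actions in $I$ move to $j+1+M$ with probability $\theta$, and otherwise to $j+1$.

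*The fixed point is unique.* At a fixed point of $\mathcal T_\nu$, let $V(j)=B_\nu(Q(j,\cdot))$ and $d_j=V(j)-V(j+M)$. Then
$$V(j)=\gamma V(j+1)+\psi(-\gamma\theta d_{j+1}),\qquad d_j=\gamma d_{j+1}+\psi(-\gamma\theta d_{j+1})-\psi(\gamma\theta d_{j+1}).$$
By the choice of $\theta$, each $d_j$ is a positive multiple of $d_{j+1}$. Since $d_M=-d_0$, all $d_j$ vanish. So $V\equiv H\psi(0)$, and the unique fixed point is $\bar Q(j,a)=x_a+\gamma H\psi(0)$.

*The fixed point is unstable.* Let $J$ be the Jacobian of $\mathcal T_\nu$ at $\bar Q$. The vector with entries $e^{i\pi j/M}(1-2\theta\mathbf1_I(a))$ is an eigenvector of $J$ with eigenvalue $Ge^{i\pi/M}$, whose real part exceeds one.

Choose $\lambda>0$ so that $A=J-(1+\lambda)\mathrm{Id}$ has an eigenvalue with positive real part and none on the imaginary axis. Split $y=y_++y_-$ along the unstable and stable subspaces of $A$, and define the quadratic form
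$$\Gamma(y)=\int_0^\infty\big(\|e^{-\tau A}y_+\|_2^2-\|e^{\tau A}y_-\|_2^2\big)\,d\tau.$$
It is positive at some vector $y^*$. Since $\nabla\Gamma(y)\cdot Ay=\|y_+\|_2^2+\|y_-\|_2^2$,
$$\nabla\Gamma(y)\cdot(J-\mathrm{Id})y\ge2\lambda\Gamma(y)+\tfrac12\|y\|_2^2.\tag{11}$$

*The fixed point is avoided.* By joint continuity of $D_a$, for each $\eta$ there is a closed ball $\mathcal B$ around $\bar Q$ on which $\|\nabla\hat{\mathcal T}_k(Q)-\nabla\hat{\mathcal T}_k(\bar Q)\|\le\eta$ for all $k$. By (9) and martingale convergence, $\sum_{t\le k<t^+}\alpha_k\nabla\hat{\mathcal T}_k(\bar Q)\to\eta J$ almost surely.

Consider two trajectories that use the same samples and stay in $\mathcal B$ from time $t$ on. Their difference satisfies
$$y_{t^+}=y_t+\eta(J-\mathrm{Id})y_t+\big(O(\eta^2)+o(1)\big)\|y_t\|_2,$$
where $o(1)$ is uniform over such pairs. Fix $\eta$ small enough. Then (11) gives $\Gamma(y_{t^+})\ge(1+2\lambda\eta)\Gamma(y_t)$ for all $t$ beyond an almost surely finite time $t_0$. The differences stay bounded, so $\Gamma(y_t)\le0$ whenever $t\ge t_0$.

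Let $W_t$ be the closed set of points whose trajectory, started at time $t$, never leaves $\mathcal B$. For $t\ge t_0$, each line parallel to $y^*$ meets $W_t$ at most once, so $W_t$ has Lebesgue measure zero.

The set $W_t$ depends only on the samples from time $t$ on. For $t\ge1$, the iterate $Q_t$ is independent of those samples and has a density, because of the reward noise. By Fubini's theorem, the event that $W_t$ is null and contains $Q_t$ has probability zero. Convergence to $\bar Q$ would give $Q_t\in W_t$ for all large $t$, so it has probability zero. By (10), no other limit is possible. ∎

### Proof of Corollary 1

By Theorem 2, it suffices to show that $\Delta_n(\nu)=0$ for all $n$ exactly when the distribution function of $\nu$ is concave.

If it is concave, $\nu$ is a mixture of $\delta_0$, $\delta_\infty$ and uniform distributions on intervals $[0,\omega]$. The mean and the maximum have zero defect. So do the uniform distributions, since $\omega^{-1}\int_0^\omega D_a\,d\beta=q_a(\omega)\ge0$ by (2).

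Conversely, apply (6) to the bump test with $n_0=1$. It says that
$$s\longmapsto\frac\ell{\pi s}\int\kappa(\ell(\beta/s-1))\,d\nu(\beta)$$
is non-increasing. For $\varphi\in C_c(0,\infty)$, as $n\to\infty$,
$$\frac\ell\pi\int\varphi(s)\,\kappa(\ell(\beta/s-1))\,\frac{ds}s\longrightarrow\varphi(\beta)$$
boundedly in $\beta\in[0,\infty]$, where $\varphi(0)=\varphi(\infty)=0$. Indeed, the region $\beta/s<1/2$ contributes $O(\ell e^{-\ell/2})$. On the rest, substitute $t=\ell(\beta/s-1)$ and use $\int\operatorname{sech}=\pi$.

So $\nu|_{(0,\infty)}$ is a vague limit of non-increasing densities, and hence has a non-increasing density itself. ∎

## D Length of the Cycle

For a schedule of period $N$, the histograms converge to the empirical distribution $\nu^{(N)}$ of one period. Indeed, $\alpha_{t+1}/\alpha_t\to1$ gives
$$\nu_{t+N}=(1-N\alpha_t)\nu_t+N\alpha_t\nu^{(N)}+o(\alpha_t).$$
For Algorithm 1 with $c=1$, the distribution functions of $\nu^{(N)}$ and $\nu$ differ by at most $1/N$. The defect is scale invariant, so for every $c$, (5) gives
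$$|\Delta_n(\nu^{(N)})-\Delta_n(\nu)|\le\frac{6\log n}N.\tag{12}$$
Also, for $\gamma\ge3/4$, Theorem 2 shows that a limiting defect of at most $1/(2H)$ is sufficient for convergence, and that a limiting defect of at most $2/H$ is necessary.

*Proof of Theorem 3.* Up to scaling, the restarted power schedule is Algorithm 1 with $\nu[0,b]=b^{1/p}$ on $[0,1]$. For $p\ge1$ this function is concave, so $\Delta_n(\nu)=0$. Then (12) proves part 1.

For part 2, apply the step test with $s$ equal to the smallest temperature. For $v\ge1$ we have $1-f(v)\ge4/5$. Since $L\ge\log8$,
$$f+vf'=f\,[1-Lv(1-f)]<0.$$
At $v=1$ this expression is at most $-\frac19(\frac45L-1)\le-L/30$. The smallest temperature has mass at least $1/N$, so (6) gives
$$\Delta_n(\nu^{(N)})\ge\frac L{30N}.\tag{13}$$
Comparing with $2/H$ proves part 2.

For part 3, put $\rho=1/p>1$ and $x=(0,\dots,0,-d)$. By (2) and integration by parts,
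$$\partial_nB_\nu(x)=\rho\,q_n(1)-\rho(\rho-1)\int_0^1\beta^{\rho-1}q_n(\beta)\,d\beta.$$
As $d\to\infty$, the first term is $O(e^{-d})$ and the integral is of order $d^{-\rho}$. Hence $\Delta_n(\nu)>0$. By (12) for large $N$ and (13) for the remaining $N$, we get $\inf_N\Delta_n(\nu^{(N)})>0$. This exceeds $2/H$ when $\gamma$ is close to one. ∎

## E Number of Temperatures: Upper Bound

From here on, $C$ and $c_0$ denote positive absolute constants that may change from line to line.

Put $w(u)=\operatorname{sech}(u/2)$ and
$$d=\arctan(1/L),\qquad\Lambda=C_1\log m,\qquad h=2\pi d/\Lambda.$$
Let $U$ be the least multiple of $h$ exceeding $C_2\log H$. Here $C_1$ and $C_2$ are large absolute constants; in particular, $hL\le1$ and $U\ge2$.

Let $\nu$ give the point $e^{kh}$ mass proportional to $w(kh)$, for each integer $k$ with $|kh|\le U$. It has $2U/h+1=O(L\log H\log m)$ atoms. We show that
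$$\Delta_n(\nu)\le\frac1{4H}.\tag{14}$$
By (12), Algorithm 1 with $N=\lceil24H\log n\rceil$ then has defect at most $1/(2H)$. Its quantiles are atoms of $\nu$, so the upper bound in Theorem 4 follows.

**Step 1: analytic continuation.** Fix $x$ with $\max_ax_a=0$. Let $\beta=e^{u+iv}$ with $|v|\le d$, and put $b=\operatorname{Re}\beta$. Then $|\operatorname{Im}\beta|\le b/L$.

The terms of $Z(\beta)$ with $b|x_a|\le L$ have arguments in $[-1,1]$. Let $Z_1\ge1$ be the sum of their moduli. The other moduli sum to at most $ne^{-L}=1/4$. Hence
$$\operatorname{Re}Z(\beta)\ge Z_1/2-1/4\ge Z_1/4\ge Z(b)/5.$$
So $q_a$ is analytic on the strip, and $|q_a(\beta)|\le5q_a(b)$.

It follows that $|\mu(\beta)-\mu(b)|\le5\sigma(b)$, and then that $\sum_a|q_a(\beta)|\,|x_a-\mu(\beta)|^j\le C\sigma(b)^j$ for $j=1,2$. On the strip, $|w|$ and $|w'|$ are at most $Cw(\log b)$. By (2) and (4), the functions $F_a(u)=w(u)D_a(e^u)$ therefore satisfy
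$$\sum_a\big(|F_a(u+iv)|+|F_a'(u+iv)|\big)\le Cw(\log b)\big(1+b^2\sigma(b)^2\big).$$
Since $du=db/b$, Proposition 1 gives
$$\sum_a\int_{\mathbb R}|F_a'(u+iv)|\,du\le CL,\qquad\sum_a\int_{|u|\ge U}|F_a'(u)|\,du\le CLe^{-U/2}.\tag{15}$$
For fixed $x$, the function $b\sigma(b)$ is bounded. All these functions thus decay exponentially along the strip, which justifies the contour shifts and the Poisson summation below.

**Step 2: the infinite grid.** Regard $q_a$ as a function of $u$, and let $M_a=\int wq_a\,du$. By (2),
$$F_a=(wq_a)'+(w-w')q_a.\tag{16}$$
Write $\hat F_a(\xi)=\int F_a(u)e^{-i\xi u}du$. On the real line $|w'|\le w/2$, so $\hat F_a(0)\ge M_a/2$. Shifting the contour to $|v|=d$, and using (16) and (15) respectively, gives
$$|\hat F_a(\xi)|\le C(1+|\xi|)e^{-d|\xi|}M_a,\qquad\sum_a|\hat F_a(\xi)|\le\frac{CL}{|\xi|}e^{-d|\xi|}.\tag{17}$$
By Poisson summation,
$$S_a:=h\sum_{k\in\mathbb Z}F_a(kh)=\sum_{j\in\mathbb Z}\hat F_a(j\Lambda/d).$$
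For $C_1$ large, there are two cases.

- If $m=L$, the first bound in (17) gives $S_a\ge M_a(\frac12-CL\Lambda e^{-\Lambda})\ge0$.
- If $m=H$, the second gives $\sum_aS_a^-\le Ce^{-\Lambda}\le1/(8H)$.

**Step 3: truncation.** Comparing each tail sum with its integral,
$$\sum_a\Big|h\sum_{kh>U}F_a(kh)\Big|\le\sum_a\Big|\int_U^\infty F_a\Big|+h\sum_a\int_U^\infty|F_a'|\le Ce^{-U/2}.$$
We used (16) and $\sum_aq_a=1$ for the first term, and (15) for the second. The same bound holds for $kh<-U$. For $C_2$ large, the two tails together contribute at most $1/(8H)$.

Finally,
$$\partial_aB_\nu(x)=\frac{h\sum_{|kh|\le U}F_a(kh)}{h\sum_{|kh|\le U}w(kh)},$$
and the denominator is at least $\int_0^2w\ge1$. This proves (14). ∎

## F Number of Temperatures: Lower Bound

We first show that a bounded sum of few bumps has little mass if it cannot rise quickly.

**Proposition 2.** *Let $R(z)=\sum_{k=1}^Ka_k\operatorname{sech}(z-y_k)$ with $a_k>0$. Suppose that $R\le A$ and $R'\le A\zeta$ on $\mathbb R$, where $0<\zeta<1$. Then*
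$$\sum_ka_k\le\frac{CAK}{\log(1/\zeta)}.$$

*Proof.* We may take $A=1$, so that $a_k\le1$. Put $X=e^{2z}$, $X_k=e^{2y_k}$ and
$$S(X)=\sum_ka_k\sqrt{X_k}\,\frac{X_k-X}{(X_k+X)^2}.$$
Then $R'(z)=2\sqrt X\,S(X)$. All terms of $S(-X)$ are positive, and a termwise comparison gives $2\sqrt X\,S(-X)\ge R(z)$. Since $|R'|\le R$, almost everywhere
$$0\le\log\frac R{|R'|}\le\log\left|\frac{S(-X)}{S(X)}\right|.$$

The rational function $S$ has at most $4K$ finite zeros and poles, counted with multiplicity. Each one, say $\xi$, contributes $\pm\log|(X+\xi)/(X-\xi)|$ to the right side. Replacing $\xi$ by $|\operatorname{Re}\xi|$ can only increase the absolute value of this term. Moreover, $dz=dX/(2X)$, and for $\xi>0$,
$$\int_0^\infty\log\left|\frac{X+\xi}{X-\xi}\right|\frac{dX}X=\frac{\pi^2}2.$$
Therefore $\int\log(R/|R'|)\,dz\le\pi^2K$. In particular, the set $E=\{|R'|\le\zeta^{1/4}R\}$ has measure at most $4\pi^2K/\log(1/\zeta)$.

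Next,
$$(R')^+\le\min\{\zeta,R\}\le\sqrt\zeta\sum_k\sqrt{\operatorname{sech}(z-y_k)}.$$
As $R$ vanishes at $\pm\infty$, this gives $\int|R'|=2\int(R')^+\le CK\sqrt\zeta$. Hence
$$\pi\sum_ka_k=\int R\le|E|+\zeta^{-1/4}\int|R'|\le\frac{4\pi^2K}{\log(1/\zeta)}+CK\zeta^{1/4}.$$
Since $\zeta^{1/4}\log(1/\zeta)$ is bounded, the claim follows. ∎

### Proof of the lower bound in Theorem 4

Take an $(n,\gamma)$-convergent schedule with finitely many values. By Theorem 2, its histograms converge to a measure $\nu=\sum_{k=1}^Kw_k\delta_{b_k}$ supported on those values, with $w_k>0$ and
$$\Delta_n(\nu)\le\delta:=2/H\le1/2.$$

**Step 1: the mass builds up gradually.** With $f$ from the step test (7), define
$$\Phi(s)=\sqrt\delta+\sum_kw_kf(b_k/s),\qquad a_k=\frac{Lw_k}{\Phi(b_k)}.$$
Writing $v_k=b_k/s$, inequality (6) gives
$$0\le s\Phi'(s)=-\sum_kw_kv_kf'(v_k)\le\Phi(s).\tag{18}$$
We have $f\ge1/9$ on $[0,1]$, and $-vf'(v)\ge c_0L$ on $[1,e^{1/L}]$. Consequently, for every $s>0$,
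$$\nu[0,s]\le9\Phi(s),\qquad\sum_{k:\ s\le b_k\le se^{1/L}}a_k\le C.\tag{19}$$

By (18), $\Phi(b/v)\ge\Phi(b)/\max\{1,v\}$. Integrating $\Phi'/\Phi$ gives
$$\log\frac{\Phi(\infty)}{\Phi(0+)}=\sum_kw_k\int_0^\infty\frac{-f'(v)}{\Phi(b_k/v)}\,dv\le\Big(f(0)+\int_1^\infty f\Big)\sum_k\frac{w_k}{\Phi(b_k)}\le\frac2L\sum_ka_k.$$
Here $\Phi(0+)=\sqrt\delta$ and $\Phi(\infty)\ge\sqrt\delta+1/2$. Therefore
$$\sum_ka_k\ge c_0L\log H.\tag{20}$$
By (19), each $a_k\le C$, so $K\ge c_0L\log H$. This proves the bound when $m$ is below any fixed constant. From now on we assume that $m$, and hence $n$, is large.

**Step 2: the smoothed mass cannot rise quickly.** Use the bump test (8) with $n_0=\lceil m^{-1/4}\sqrt n\rceil$. Then $L/3\le\ell\le L/2$, and $\varepsilon$ is of order $m^{-1/4}$. Put
$$y_k=\ell\log b_k,\qquad R(z)=\sum_ka_k\operatorname{sech}(z-y_k).$$
By (19), the $a_k$ with $y_k$ in any unit interval sum to at most $C$. So $R\le C$. We claim that $R'\le Cm^{-1/4}$.

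Fix $z$ and set
$$s=e^{z/\ell},\quad r_k=y_k-z,\quad v_k=e^{r_k/\ell}=b_k/s,\quad t_k=\ell(v_k-1),\quad\rho_k=\frac{\Phi(b_k)}{\Phi(s)}.$$
By (18), $\rho_k$ lies between $1$ and $v_k$. Define
$$T_k=\rho_k\Big[\frac{\kappa(t_k)}\ell+v_k\kappa'(t_k)\Big].$$
Multiplying (6) by $L/(\ell\varepsilon\Phi(s))$ and using $\Phi\ge\sqrt\delta$ gives
$$\sum_ka_kT_k\ge-\frac{3\sqrt\delta}\varepsilon\ge-Cm^{-1/4}.\tag{21}$$
We compare this sum with $\sum_ka_k\operatorname{sech}'(r_k)=-R'(z)$ in three ranges.

- **$|r_k|\le\sqrt\ell$.** Here $v_k$ and $\rho_k$ are $1+O(|r_k|/\ell)$, and $t_k=r_k+O(r_k^2/\ell)$. Also $|\kappa'-\operatorname{sech}'|\le2\varepsilon\operatorname{sech}^2$. Hence
$$|T_k-\operatorname{sech}'(r_k)|\le C\Big(\varepsilon+\frac{1+r_k^2}\ell\Big)e^{-|r_k|}.$$
Summing over unit intervals gives a total error of $O(\varepsilon+1/\ell)$.

- **$r_k>\sqrt\ell$.** Here $t_k\ge r_k$ and $\rho_k\le v_k$, so $|T_k|\le Ce^{2r_k/\ell-r_k}$. Both sums over this range are $O(e^{-\sqrt\ell/2})$.

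- **$r_k<-\sqrt\ell$.** Here $t_k\le-\sqrt\ell/2$ and $v_k\le1$. By (19), the numbers $a_k\rho_k=Lw_k/\Phi(s)$ in this range sum to at most $9L$. Both sums over this range are $O(Le^{-\sqrt\ell/2})$.

The total error is $O(\varepsilon+1/\ell)=O(m^{-1/4})$. With (21), this proves the claim.

**Step 3: counting the atoms.** Apply Proposition 2 with $\zeta=m^{-1/4}$. Together with (20), it gives
$$c_0L\log H\le\sum_ka_k\le\frac{CK}{\log m}.$$
Hence $K\ge c_0L\log H\log m$. ∎
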